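# Clustering stability beyond the eigengap: the elbow of the normalized cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theorem of Meilă, Shortreed and Xu bounds the distance between two $K$-way clusterings by their normalized cut gap divided by the eigengap. We prove that the eigengap can be replaced by the *elbow*, a second difference of the normalized cut with respect to the number of clusters, at the cost of an explicit remainder. The inequality holds for every symmetric nonnegative similarity matrix, and its leading constant is sharp. Any positive elbow gives local stability, even if the eigengap is zero. Stability is global once the elbow exceeds a fixed multiple of the $K$-th Laplacian eigenvalue $\mu_K$. We also determine the best stability constant of every similarity matrix, up to absolute factors and an additive term of order $\mu_K$ that cannot be removed.

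## 1 Introduction

A good clustering says something about the data when all other good clusterings resemble it. For the multiway normalized cut, [Meilă et al., 2005] measure quality by the *gap*, the excess of the cut over its spectral lower bound. Their stability theorem says that two $K$-way clusterings with gaps at most $\epsilon$ are at distance at most $3\epsilon/\Delta_K$, where $\Delta_K$ is the eigengap.

Later spectral bounds [Meilă, 2006, Wan and Meilă, 2016, Meilă, 2019] also compare each clustering with the principal eigenspace. Together with the triangle inequality, this comparison gives $4\epsilon/(K\Delta_K)$. We take that bound as the baseline and do not claim it as new. Its constant cannot be lowered.

The weakness of the baseline is its denominator. The eigengap is small whenever some *subspace* competes with the principal one, even if no *clustering* is near that subspace. Two concentric rings can have zero eigengap and an unambiguous clustering. The semidefinite guarantees of [Meilă and Zhang, 2021] fail on the same example.

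Here we keep the hypothesis, a small gap, and change the denominator. The idea is that two different good clusterings can be used to build good clusterings with $K-1$ and $K+1$ clusters. If those do not exist, the clustering must be stable.

Section 2 fixes the notation. Section 3 gives the stability theorem in terms of the elbow, along with a closed-form bound that is never worse than the baseline. Section 4 estimates the best possible denominator for each similarity matrix. Section 5 contains examples and Section 6 discusses related work. The proofs follow the references.

## 2 Notation and background

The data are the points $V=\{1,\dots,n\}$, with similarities $S_{ij}=S_{ji}\ge0$ and degrees $D_i=\sum_jS_{ij}>0$. For $A,B\subseteq V$ put

$$\operatorname{Vol}A=\sum_{i\in A}D_i,\quad w(A,B)=\sum_{i\in A,\,j\in B}S_{ij},\quad \operatorname{Cut}A=w(A,V\setminus A),\quad \phi(A)=\frac{\operatorname{Cut}A}{\operatorname{Vol}A}.$$

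A $k$-clustering $\mathcal C$ is a partition of $V$ into $k$ nonempty sets. Its multiway normalized cut is $\operatorname{MNCut}(\mathcal C)=\sum_{C\in\mathcal C}\phi(C)$. We write $N_k$ for the smallest MNCut of a $k$-clustering. Throughout, $2\le K<n$.

Norms, adjoints and projections refer to the inner product $\langle f,g\rangle=\sum_iD_if_ig_i$. Let $P=D^{-1}S$ and $L=I-P$. Then $L$ is self-adjoint and

$$\mathcal E(f):=\langle f,Lf\rangle=\sum_{i<j}S_{ij}(f_i-f_j)^2 .$$

Its eigenvalues are $0=\mu_1\le\dots\le\mu_n$, and those of $P$ are $\lambda_k=1-\mu_k$. The eigengap is $\Delta_K=\mu_{K+1}-\mu_K$.

Let $X$ be the orthogonal projection onto the vectors that are constant on each cluster of $\mathcal C$. Then $\operatorname{MNCut}(\mathcal C)=\operatorname{tr}LX$. Ky Fan's principle therefore gives $N_k\ge\ell_k:=\mu_1+\dots+\mu_k$. The gap of a $K$-clustering is

$$\operatorname{gap}(\mathcal C)=\operatorname{MNCut}(\mathcal C)-\ell_K ,$$

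and $\mathcal C$ is called *perfect* if its gap is zero. As in [Meilă et al., 2005], the distance between two $K$-clusterings is

$$d(\mathcal C,\mathcal C')=1-\frac1K\sum_{k,l}\frac{\operatorname{Vol}(C_k\cap C'_l)^2}{\operatorname{Vol}C_k\,\operatorname{Vol}C'_l}.$$

The double sum equals $\operatorname{tr}XX'$. Hence

$$\delta:=K\,d(\mathcal C,\mathcal C')=\|(I-X)X'\|_F^2=\tfrac12\|X-X'\|_F^2\in[0,K-1].\tag{1}$$

## 3 The elbow and stability

The eigengap is the second difference $\ell_{K+1}-2\ell_K+\ell_{K-1}$ of the spectral lower bound. We define the *elbow* of a $K$-clustering in the same way, using actual cuts:

$$\Gamma(\mathcal C)=N_{K+1}-2\operatorname{MNCut}(\mathcal C)+N_{K-1}.$$

Equivalently,

$$\Gamma(\mathcal C)=\Delta_K+(N_{K+1}-\ell_{K+1})+(N_{K-1}-\ell_{K-1})-2\operatorname{gap}(\mathcal C).\tag{2}$$

The two terms in parentheses are nonnegative. Thus any slack in the spectral relaxation at $K-1$ or $K+1$ clusters is added to the eigengap.

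Let $m(\mathcal C)$ be the largest decrease in MNCut obtained by merging two clusters of $\mathcal C$.

**Theorem 1 (Stability)** *Let $\mathcal C,\mathcal C'$ be $K$-clusterings with gaps at most $\epsilon$, and let $\delta=K\,d(\mathcal C,\mathcal C')$. Then*

$$\max\{\Delta_K,\ \mu_{K+1}-m(\mathcal C)\}\;\delta\ \le\ 4\epsilon\tag{3}$$

*and*

$$\Gamma(\mathcal C)\,\delta\ \le\ 4\epsilon+\min\{\delta,1\}\,(50\,\epsilon+26\,\mu_K\,\delta).\tag{4}$$

There is no condition on the cluster volumes or on the size of $\epsilon$. Inequality (3) contains the baseline, and hence the theorem of [Meilă et al., 2005]. It needs only the eigenvalues and the cuts between the clusters of $\mathcal C$.

In (4) the remainder is of second order in $(\epsilon,\delta)$. Section 5.3 shows that, for every $K$, the constant 4 is optimal in both inequalities and the term of order $\mu_K\delta^2$ is necessary.

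**Corollary 2** *In the setting of Theorem 1, write $\Gamma=\Gamma(\mathcal C)$ and $d=d(\mathcal C,\mathcal C')$.*

1. *If $\Gamma>26\mu_K$, then $d\le\dfrac{54\,\epsilon}{K(\Gamma-26\mu_K)}$.*
2. *If $\Gamma>26\mu_K+50\epsilon$, then $d\le\dfrac{4\,\epsilon}{K(\Gamma-26\mu_K-50\epsilon)}$.*
3. *If $\Gamma>0$, then either $\delta\le108\,\epsilon/\Gamma$ or $\mu_K\delta>\Gamma/52$.*

**Proof** Let $u=\min\{\delta,1\}$. For part 1, use $u\le1$ in (4). For part 2, use $u\le\delta$ in the first term of the remainder and $u\le1$ in the second. For part 3, if $\mu_K\delta\le\Gamma/52$, then (4) gives $\Gamma\delta\le54\epsilon+\Gamma\delta/2$. ∎

With $\epsilon=\operatorname{gap}(\mathcal C)$, parts 1 and 2 bound the distance from $\mathcal C$ to every optimal clustering. Part 3 applies also to data that have several different good clusterings. For small $\epsilon$, it says that each of them is either very close to $\mathcal C$ or well separated from it.

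For perfect clusterings we can identify the threshold for uniqueness.

**Proposition 3** *If $N_{K+1}-N_K>2\mu_K$, there is at most one perfect $K$-clustering. No smaller constant independent of $K$ can replace 2.*

## 4 The best stability constant

For a given $S$, the best possible denominator in a stability theorem is

$$\kappa_K=\min_{\mathcal C\ne\mathcal C'}\frac{\max\{\operatorname{gap}(\mathcal C),\operatorname{gap}(\mathcal C')\}}{K\,d(\mathcal C,\mathcal C')}.$$

This is the largest number for which gaps at most $\epsilon$ always imply $\kappa_KKd\le\epsilon$. The baseline says that $\kappa_K\ge\Delta_K/4$, and no converse of that inequality holds. To obtain a two-sided estimate we look more than one step past $K$. Define

$$\Lambda_K=\min_{1\le j\le\min\{K-1,\,n-K\}}\frac{N_{K+j}-\ell_K}{j}.$$

Since $N_{K+j}\ge\ell_{K+j}$, we always have $\Lambda_K\ge\mu_{K+1}$.

**Theorem 4** *For every $S$ and every $2\le K<n$,*

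$$\frac{\Lambda_K}{4000}-\mu_K\ \le\ \kappa_K\ \le\ \frac43\,\Lambda_K .$$

So $\kappa_K+\mu_K$ and $\Lambda_K$ agree up to absolute factors on every data set. In particular, if $\Lambda_K>8000\mu_K$, then any two clusterings with gaps at most $\epsilon$ satisfy

$$d(\mathcal C,\mathcal C')\le\frac{8000\,\epsilon}{K\Lambda_K}.$$

No bound proportional to $\epsilon$ can improve on this by more than an absolute factor, even one tailored to the particular matrix $S$. The subtracted term cannot be dropped, as Section 5.4 shows.

## 5 Examples

### 5.1 A bull's-eye

Take $K=2$ and two rings of $r\ge800$ points each. Put $\mu=\sin^2(\pi/r)$ and fix $0\le\tau\le1$. Neighbors on a ring have similarity $1/4$. Corresponding points of the two rings have similarity $(1+\tau)\mu/2$. Self-similarities make every degree equal to 1.

The eigenvalues of $L$ are $\sin^2(\pi j/r)$ and $\sin^2(\pi j/r)+(1+\tau)\mu$, for $0\le j<r$. Thus $\mu_2=\mu_3=\mu$, and every bound that divides by $\Delta_2$ is void. The clustering $\mathcal C$ into rings has MNCut $(1+\tau)\mu$ and gap $\epsilon=\tau\mu$.

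The semidefinite method of [Meilă and Zhang, 2021] is void too. For unit degrees it bounds $\delta$ by the maximum of $K-\operatorname{tr}XZ$ over entrywise nonnegative matrices $Z$ satisfying

$$0\preceq Z\preceq I,\qquad Z\mathbf 1=\mathbf 1,\qquad \operatorname{tr}Z=K,\qquad \operatorname{tr}LZ\le\operatorname{MNCut}(\mathcal C).$$

Let $\theta_i$ be the angle of point $i$ on its ring, and take $Z_{ij}=(1+\cos(\theta_i-\theta_j))/(2r)$. Its nonzero eigenvalues are $1,\frac12,\frac12$, and $\operatorname{tr}LZ=\mu$, so it is feasible. As $\operatorname{tr}XZ=1$, the method gives only the trivial bound $\delta\le1$.

Now consider the elbow. A set that is not a union of rings has cut at least $1/2$. In a 3-clustering, either two such sets partition one ring, or all three clusters are such sets. Hence

$$N_3\ge\min\Big\{\frac12\cdot\frac4r,\ \frac12\cdot\frac9{2r}\Big\}=\frac2r .$$

Since $N_1=0$ and $\mu\le\pi^2/r^2$, we get $\Gamma(\mathcal C)-26\mu-50\epsilon\ge2/r-80\mu\ge1/r$. By Corollary 2, every clustering at least as good as $\mathcal C$ satisfies

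$$d(\mathcal C,\mathcal C')\le20\,\tau/r .$$

### 5.2 A cycle of blocks

Arrange an even number $K\ge4$ of equal blocks on a cycle, each with at least two points. Let $S_{ij}$ be 2 within a block (including $i=j$), 1 between adjacent blocks, and 0 otherwise.

The eigenvalues of $P$ are $\cos^2(\pi j/K)$ for $0\le j<K$, followed by zeros. The blocks form a perfect clustering $\mathcal C$, and $\mu_K=\mu_{K+1}=1$. Here $m(\mathcal C)=3/4$, attained by adjacent blocks. Although the eigengap is zero, (3) gives $d(\mathcal C,\mathcal C')\le16\epsilon/K$.

### 5.3 Four points

Fix $0<\eta\le1/2$ and $\eta/(1-\eta)\le a\le1$. Take two heavy points of degree $(1-\eta)/2$ and two light points of degree $\eta/2$. Each heavy–light pair has similarity $\eta/4$. The heavy pair has similarity $(a(1-\eta)-\eta)/4$ and the light pair has similarity 0. Self-similarities complete the degrees. Add $K-2$ points that are similar only to themselves.

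The eigenvalues of $L$ are $0$ (with multiplicity $K-1$), $a$, $1$ and $1/(1-\eta)$. There are two ways of pairing heavy points with light points. They give $K$-clusterings $\mathcal C,\mathcal C'$ with common gap $\epsilon$, where

$$\epsilon=\eta(1-a),\qquad\delta=4\eta(1-\eta),\qquad\Delta_K=1-a .$$

First take $a=\eta/(1-\eta)$ and let $\eta\to0$. Then $\Delta_K\delta/\epsilon\to4$. Also $\Gamma(\mathcal C)\ge\Delta_K-2\epsilon$ by (2), and the remainder in (4) is $o(\epsilon)$. So 4 cannot be lowered in (3) or (4), whatever constants replace 50 and 26.

Next take $a=1$, so that $\epsilon=0$ and $\mu_K=1$. A $(K+1)$-clustering arises by one merge from the clustering into singletons, whose MNCut is $\operatorname{tr}L=2+1/(1-\eta)$. A heavy–light merge lowers MNCut by $1+\eta/(2(1-\eta))$, and any other merge lowers it by at most 1. Since $N_{K-1}=0$,

$$\Gamma(\mathcal C)=\frac{\eta}{2(1-\eta)}\ge\frac{\mu_K\delta}{8}.$$

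Thus a term of order $\mu_K\delta^2$ is needed in (4) at every $\delta\in(0,1]$.

### 5.4 Rows and columns

Let $V=\{1,\dots,K\}^2$, and let $S_{ij}$ be the number of coordinates in which $i$ and $j$ agree. Then $\mu_2=\dots=\mu_{2K-1}=1/2$. The rows and the columns are two perfect clusterings, so $\kappa_K=0$, while $\Lambda_K\ge1/2$.

A set $A$ of $x$ points has volume $2Kx$ and $w(A,A)\le x^2+x$. Hence $\phi(A)\ge1-(x+1)/(2K)$. Summing over $K+1$ clusters gives

$$N_{K+1}-N_K\ \ge\ K+1-\frac{K^2+K+1}{2K}-\frac{K-1}2=\Big(2-\frac1K\Big)\mu_K .$$

This proves the second assertion of Proposition 3.

## 6 Discussion and conclusions

We have shown that, up to absolute factors and a term of order $\mu_K$, the stability of clusterings with a small gap is governed by the cost of additional clusters. Eigenvalues give one lower bound on that cost. Any other lower bounds on the $N_k$ can be substituted in Corollary 2 and in the left side of Theorem 4. They may come from a relaxation or, as in Section 5.1, from an isoperimetric argument.

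The closest earlier idea that we know is in [Kwok et al., 2013, Corollary 4.17]. For the two-way sparsest cut, they build a third sparse set from the disagreement of two cuts. They deduce that a $c$-approximate cut is within $O(c\mu_2/\mu_3^{3/2})$ of an optimal one. For $K$-means, [Ostrovsky et al., 2006] derive the closeness of near-optimal clusterings from a small ratio of consecutive optimal costs. The structure theorems of [Peng et al., 2015] and [Macgregor and Sun, 2022] use the ratio of the $K$-way conductance to $\mu_{K+1}$. All these bounds scale with the *whole cost* of the clustering. Ours scale with the gap, which can be zero when the cost is not.

[Oveis Gharan and Trevisan, 2014] show that a jump between the optimal $K$-way and $(K+1)$-way conductances produces well-connected clusters. The pruning step of Lemma 8 is a variant of their passage to a cohesive subset.

The results have two limitations. The numbers $N_k$ are hard to compute in general, so only (3) is as cheap to evaluate as the original theorem. Also, apart from the 4 in Theorem 1 and the 2 in Proposition 3, the constants are not optimized.

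## References

[Kwok et al., 2013] Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., and Trevisan, L. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. arXiv:1301.5584.

[Macgregor and Sun, 2022] Macgregor, P. and Sun, H. A tighter analysis of spectral clustering, and beyond. arXiv:2208.01724.

[Meilă, 2006] Meilă, M. The uniqueness of a good optimum for K-means. In *International Conference on Machine Learning*.

[Meilă, 2019] Meilă, M. Good (K-means) clusterings are unique (up to small perturbations). *Journal of Multivariate Analysis*.

[Meilă et al., 2005] Meilă, M., Shortreed, S., and Xu, L. Regularized spectral learning. In *Artificial Intelligence and Statistics*, PMLR R5:230–237.

[Meilă and Zhang, 2021] Meilă, M. and Zhang, H. Distribution free optimality intervals for clustering. arXiv:2107.14442.

[Ostrovsky et al., 2006] Ostrovsky, R., Rabani, Y., Schulman, L., and Swamy, C. The effectiveness of Lloyd-type methods for the k-means problem. In *Foundations of Computer Science*.

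[Oveis Gharan and Trevisan, 2014] Oveis Gharan, S. and Trevisan, L. Partitioning into expanders. arXiv:1309.3223.

[Peng et al., 2015] Peng, R., Sun, H., and Zanetti, L. Partitioning well-clustered graphs: spectral clustering works! arXiv:1411.2021.

[Wan and Meilă, 2016] Wan, Y. and Meilă, M. Graph clustering: block-models and model free results. In *Neural Information Processing Systems*.

## Proof of Theorem 1

We split the gap into two nonnegative parts. One controls the cost of adding a cluster, and the other controls the gain from removing one.

Write $\mu=\mu_K$ and $L-\mu I=R-Q$, where $R,Q\succeq0$ are the positive and negative parts. For a clustering with projection $X$, put

$$\alpha=\operatorname{tr}RX\ge0,\qquad\beta=\operatorname{tr}Q(I-X)\ge0 .$$

Primed quantities refer to $\mathcal C'$. For a set $A$ let $y_A=\mathbf 1_A/\sqrt{\operatorname{Vol}A}$, with $y_\emptyset=0$.

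**Lemma 5** *A $(K+j)$-clustering $\mathcal B$ satisfies $\alpha+\beta=\operatorname{MNCut}(\mathcal B)-\ell_K-j\mu$. For $j=0$ this is its gap.*

**Proof** We have $\alpha+\beta=\operatorname{tr}(L-\mu I)X+\operatorname{tr}Q$ and $\operatorname{tr}Q=K\mu-\ell_K$. ∎

The next lemma is the standard spectral argument.

**Lemma 6** *Any two $K$-clusterings satisfy $\Delta_K\delta\le2(\alpha+\alpha')$.*

**Proof** Let $\Pi$ project onto the first $K$ eigenvectors of $L$. Then $R\succeq\Delta_K(I-\Pi)$, so

$$\Delta_K\|X-\Pi\|_F^2=2\Delta_K\operatorname{tr}(I-\Pi)X\le2\alpha,$$

and likewise for $X'$. By (1), $\delta\le\|X-\Pi\|_F^2+\|X'-\Pi\|_F^2$. ∎

For disjoint nonempty sets $A,B$, define $v_{A,B}=\mathbf 1_A/\operatorname{Vol}A-\mathbf 1_B/\operatorname{Vol}B$. Let $\Pi_{A,B}$ be the projection onto this vector. Merging two clusters $A,B$ replaces $X$ by $X-\Pi_{A,B}$. It therefore lowers MNCut by

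$$\operatorname{tr}L\Pi_{A,B}=\mathcal E(v_{A,B})/\|v_{A,B}\|^2\ge0.\tag{5}$$

**Lemma 7** *Any two $K$-clusterings satisfy $(\mu-m(\mathcal C))\,\delta\le2(\beta+\beta')$.*

**Proof** Let $H=X(I-X')X$, so that $\operatorname{tr}H=\delta$. Write $p_{kl}=\operatorname{Vol}(C_k\cap C'_l)$. For any vector $f$, let $\bar f_k$ be the value of $Xf$ on $C_k$. The pairwise formula for the variance on each $C'_l$ gives

$$\langle f,Hf\rangle=\|(I-X')Xf\|^2=\sum_l\sum_{k<k'}\frac{p_{kl}\,p_{k'l}}{\operatorname{Vol}C'_l}\,(\bar f_k-\bar f_{k'})^2 .$$

Now $\bar f_k-\bar f_{k'}=\langle f,v_{C_k,C_{k'}}\rangle$. So $H$ is a nonnegative combination of the projections $\Pi_{C_k,C_{k'}}$, and its coefficients sum to $\operatorname{tr}H=\delta$. By (5), $\operatorname{tr}LH\le m(\mathcal C)\delta$. Since $Q\succeq\mu I-L$,

$$(\mu-m(\mathcal C))\,\delta\le\operatorname{tr}QH=\|Q^{1/2}X(I-X')\|_F^2 .$$

Finally, $X(I-X')=(I-X')-(I-X)(I-X')$. Hence the right side is at most $(\sqrt{\beta'}+\sqrt\beta)^2\le2(\beta+\beta')$. ∎

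We now turn to adding a cluster. Let $T$ be a nonempty set that contains no whole cluster of $\mathcal B=\{B_k\}$. *Carving* $T$ out of $\mathcal B$ produces the clustering made of $T$ and the sets $B_k\setminus T$.

Carving a set of small $\phi$ can do great damage to a small cluster. The next lemma avoids this by first pruning the set.

**Lemma 8** *Let $W\neq\emptyset$ satisfy $x_k:=\operatorname{Vol}(W\cap B_k)/\operatorname{Vol}B_k\le1/2$ for all $k$. Then there is a nonempty $T\subseteq W$ whose carving increases MNCut by at most*

$$\phi(W)+\sum_k\frac{x_k}{1-x_k}\big(\phi(W)+\phi(B_k)\big).$$

**Proof** Let $\psi=\phi(W)$. Take $T$ minimal under inclusion among the nonempty subsets of $W$ with $\phi(T)\le\psi$.

For nonempty $U\subseteq T$ we have $\operatorname{Cut}(T\setminus U)\ge\psi\operatorname{Vol}(T\setminus U)$, either by minimality or because $T\setminus U$ is empty. Therefore

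$$w(U,V\setminus T)-w(U,T\setminus U)=\operatorname{Cut}T-\operatorname{Cut}(T\setminus U)\le\psi\operatorname{Vol}U .$$

This also holds for $U=\emptyset$.

Take $U=T\cap B_k$. Then $B_k\setminus U\subseteq V\setminus T$ and $T\setminus U\subseteq V\setminus B_k$, so

$$\operatorname{Cut}(B_k\setminus T)-\operatorname{Cut}B_k=w(U,B_k\setminus U)-w(U,V\setminus B_k)\le\psi\operatorname{Vol}U .$$

With $z=\operatorname{Vol}U/\operatorname{Vol}B_k\le x_k$, we obtain

$$\phi(B_k\setminus T)\le\frac{\phi(B_k)+\psi z}{1-z}=\phi(B_k)+\frac z{1-z}\big(\psi+\phi(B_k)\big).$$

Sum over $k$ and add $\phi(T)\le\psi$. ∎

The main lemma finds a set to carve in the disagreement between two clusterings. For use in Theorem 4, we allow the first clustering to have more than $K$ clusters.

**Lemma 9** *Let $\mathcal B$ be a $(K+j)$-clustering, $j\ge0$, with projection $X$ and $\alpha=\operatorname{tr}RX$. Let $\mathcal C'$ be a $K$-clustering. Suppose $\delta:=\|(I-X)X'\|_F^2>0$, and put $u=\min\{\delta,1\}$. There are a random clustering $\mathcal B^+$, obtained by carving a set $T$ out of $\mathcal B$, and random numbers $t,h\ge0$, such that always*

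$$\sum_k\frac{\operatorname{Vol}(T\cap B_k)}{\operatorname{Vol}B_k}\le t,\qquad\operatorname{MNCut}(\mathcal B^+)-\operatorname{MNCut}(\mathcal B)+\mu\le(1+t)\,h,\tag{6}$$

*and*

$$\mathbb E\,t\le u\Big(8+\frac{4j}\delta\Big),\qquad\mathbb E\,h\le\frac{2(\alpha+\alpha')+2u\alpha}{\delta}+\big(2+\min\{1,2\delta\}\big)\mu.\tag{7}$$

**Proof** Write

$$p_k=\operatorname{Vol}B_k,\quad q_l=\operatorname{Vol}C'_l,\quad a_{kl}=\frac{\operatorname{Vol}(B_k\cap C'_l)}{p_k},\quad b_{kl}=\frac{\operatorname{Vol}(B_k\cap C'_l)}{q_l}.$$

Let $M_l$ be the union of the clusters $B_k$ with $a_{kl}>1/2$. These sets are disjoint, and some may be empty. Define

$$W_l=C'_l\,\triangle\,M_l,\qquad v_l=\max\{q_l,\operatorname{Vol}M_l\},\qquad\omega_l=\frac{\operatorname{Vol}W_l}{v_l}.$$

The fraction of the volume of $B_k$ that lies in $W_l$ is $x_{kl}=\min\{a_{kl},1-a_{kl}\}\le1/2$.

*Step 1: the volumes of the sets $W_l$.* Put

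$$e_l=\|(I-X)y_{C'_l}\|^2=\frac1{q_l}\sum_kp_k\,a_{kl}(1-a_{kl}),$$

so that $\sum_le_l=\delta$. We have $\omega_l\le\sum_kp_kx_{kl}/q_l$. Since $x_{kl}\le a_{kl}$ and $x_{kl}\le2a_{kl}(1-a_{kl})$,

$$\omega_l\le\min\{1,2e_l\}\le\min\{1,2\delta\}.\tag{8}$$

Let $f_l=y_{C'_l}-y_{M_l}$. We claim that

$$e_l\le\omega_l,\qquad\|f_l\|^2\le\omega_l+\omega_l^2.\tag{9}$$

If $M_l=\emptyset$, then $\omega_l=\|f_l\|^2=1$ and the claim is clear. Otherwise set

$$z=\frac{\min\{q_l,\operatorname{Vol}M_l\}}{v_l},\qquad s=\frac{\operatorname{Vol}(C'_l\cap M_l)}{v_l},\qquad c=\langle y_{C'_l},y_{M_l}\rangle=\frac s{\sqrt z}\in[0,1].$$

Then $\omega_l=1+z-2s$, so $\omega_l-(1-c^2)=(z-s)^2/z\ge0$. The unit vector $y_{M_l}$ lies in the range of $X$, which gives $e_l\le1-c^2\le\omega_l$. Also, because $0\le1-c\le1-c^2$,

$$\|f_l\|^2=(1-c^2)+(1-c)^2\le\omega_l+\omega_l^2 .$$

This proves (9).

In particular $\Omega:=\sum_l\omega_l\ge\delta$. Choose the index $l$ at random with probability $\omega_l/\Omega$. The chosen $W_l$ is nonempty, and

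$$\omega_l/\Omega\le\min\{1,1/\delta\}=u/\delta.\tag{10}$$

*Step 2: the cuts of the sets $W_l$.* Let $i\in W_l$ and $i'\notin W_l$. Exactly one of the indicators of $C'_l$ and $M_l$ differs between $i$ and $i'$. Hence $(f_l(i)-f_l(i'))^2\ge1/v_l$. Using $L\preceq\mu I+R$,

$$\frac{\operatorname{Cut}W_l}{v_l}\le\mathcal E(f_l)\le\mu\|f_l\|^2+2\langle y_{C'_l},Ry_{C'_l}\rangle+2\langle y_{M_l},Ry_{M_l}\rangle .$$

The nonzero vectors $y_{M_l}$ are orthonormal and lie in the range of $X$. So the last two terms, summed over $l$, are at most $2(\alpha+\alpha')$. For nonempty $W_l$ the left side equals $\omega_l\phi(W_l)$. Sum over $l$, divide by $\Omega$, and use (8) and (9):

$$\mathbb E\,\phi(W_l)\le\frac{2(\alpha+\alpha')}\delta+\big(1+\min\{1,2\delta\}\big)\mu.\tag{11}$$

*Step 3: the volume removed from $\mathcal B$.* Let $t_{kl}=x_{kl}/(1-x_{kl})\le2x_{kl}$. Then $t_{kl}\le2a_{kl}$ and $t_{kl}\le4a_{kl}(1-a_{kl})$. Since $\sum_{k,l}b_{kl}^2\le\sum_{k,l}b_{kl}=K$,

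$$K-\delta=\sum_{k,l}a_{kl}b_{kl}\le\frac12\sum_{k,l}a_{kl}^2+\frac K2 .$$

As $\sum_{k,l}a_{kl}=K+j$, it follows that $\sum_{k,l}a_{kl}(1-a_{kl})\le2\delta+j$. Thus

$$\sum_lt_{kl}\le2\ \text{ for each }k,\qquad\sum_{k,l}t_{kl}\le8\delta+4j.\tag{12}$$

*Step 4: carving.* Put $\xi_k=\langle y_{B_k},Ry_{B_k}\rangle\ge0$. Then $\phi(B_k)\le\mu+\xi_k$ and $\sum_k\xi_k=\alpha$. Apply Lemma 8 to the chosen $W_l$, and set

$$t=\sum_kt_{kl},\qquad h=\phi(W_l)+\mu+\sum_kt_{kl}\,\xi_k .$$

The first part of (6) holds because $T\subseteq W_l$ and $x_{kl}\le t_{kl}$. The increase in MNCut is at most $(1+t)\phi(W_l)+t\mu+\sum_kt_{kl}\xi_k$, which gives the second part.

By (10) and (12),

$$\mathbb E\,t\le\frac u\delta(8\delta+4j),\qquad\mathbb E\sum_kt_{kl}\xi_k\le\frac{2u\alpha}{\delta}.$$

Together with (11), this proves (7). ∎

**Proof of the theorem** We may assume $\delta>0$. By Lemma 5,

$$2(\alpha+\alpha')+2(\beta+\beta')\le4\epsilon .$$

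Lemma 6 alone gives $\Delta_K\delta\le4\epsilon$. Adding Lemmas 6 and 7 gives $(\mu_{K+1}-m(\mathcal C))\delta\le4\epsilon$. This proves (3).

For (4), let $\sigma=N_{K+1}-\operatorname{MNCut}(\mathcal C)$, and apply Lemma 9 with $\mathcal B=\mathcal C$ and $j=0$. By (6) and the Cauchy–Schwarz inequality,

$$\sigma+\mu\le\min\,(1+t)h\le\Big(\mathbb E\sqrt{(1+t)h}\Big)^2\le(1+8u)\,\mathbb E\,h .$$

Since $\alpha,\alpha'\le\epsilon$ and $u\le1$,

$$(1+8u)\big(2(\alpha+\alpha')+2u\alpha\big)\le2(\alpha+\alpha')+32u\epsilon+18u\epsilon .$$

Since $\min\{1,2\delta\}$ is at most both $1$ and $2u$,

$$(1+8u)\big(2+\min\{1,2\delta\}\big)\le2+16u+2u+8u .$$

Substituting in (7), we obtain

$$(\sigma-\mu)\,\delta\le2(\alpha+\alpha')+u\,(50\epsilon+26\mu\delta).\tag{13}$$

Adding Lemma 7 yields

$$(\sigma-m(\mathcal C))\,\delta\le4\epsilon+u\,(50\epsilon+26\mu\delta).$$

A merge produces a $(K-1)$-clustering, so $m(\mathcal C)\le\operatorname{MNCut}(\mathcal C)-N_{K-1}$. Therefore $\sigma-m(\mathcal C)\ge\Gamma(\mathcal C)$, and (4) follows. ∎

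## Proof of Proposition 3

Suppose that $\mathcal C\ne\mathcal C'$ are both perfect. By Lemma 5, $RX=RX'=0$ and $Q=QX=XQ$. Hence $L$ preserves the range of $X$.

In particular, $(L\mathbf 1_{C_k})_i=w(\{i\},V\setminus C_k)/D_i$ is the same for all $i\in C_k$. Its value is $\phi(C_k)$, which is at most $\mu$ because $RX=0$.

Choose $l$ with $g=(I-X)\mathbf 1_{C'_l}\ne0$. Then $Rg=0$, so $\mathcal E(g)\le\mu\|g\|^2$. Let $g_k=g\,\mathbf 1_{C_k}$. Separating the pairs inside clusters from the pairs between clusters gives

$$\sum_k\mathcal E(g_k)\le\mathcal E(g)+\sum_k\phi(C_k)\|g_k\|^2\le2\mu\sum_k\|g_k\|^2 .$$

So some $g_k\neq0$ satisfies $\mathcal E(g_k)\le2\mu\|g_k\|^2$. This vector is a multiple of $v_{A,B}$, where $A=C_k\cap C'_l$ and $B=C_k\setminus C'_l$ are both nonempty. By (5), splitting $C_k$ into $A$ and $B$ raises MNCut by at most $2\mu$. Thus $N_{K+1}-N_K\le2\mu$.

The constant is optimal by Section 5.4. ∎

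## Proof of Theorem 4

*Upper bound.* Let $j$ attain the minimum in $\Lambda_K$. Take an optimal $(K+j)$-clustering, and let $B_0$ be a cluster of largest volume. There are $K+j-1\ge2j$ other clusters. Choose among them two disjoint families of $j$ clusters each, with unions $A$ and $A'$.

Merging the first family into $B_0$ gives a $K$-clustering $\mathcal C$. Merging the second family into $B_0$ instead gives $\mathcal C'$. By (5), both have gap at most $N_{K+j}-\ell_K=j\Lambda_K$.

Let $x=\operatorname{Vol}A/\operatorname{Vol}(A\cup B_0)$, and define $x'$ likewise. Both are at most $j/(j+1)$. The two clusterings share $K-1-j$ clusters, so

$$\operatorname{tr}XX'=(K-1-j)+(1-x)(1-x')+x+x'=K-j+xx' .$$

Hence $\delta=j-xx'\ge j-j^2/(j+1)^2\ge3j/4$, and $\kappa_K\le\frac43\Lambda_K$.

*Lower bound.* Let $\mathcal C\ne\mathcal C'$ have gaps at most $\epsilon$, and put $\rho=\mu+\epsilon/\delta$. It suffices to show that $\Lambda_K\le4000\rho$. Note that $\epsilon\le\rho\delta$.

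Suppose first that $\delta\le1000$. By (13), $\sigma\le27\mu+54\epsilon/\delta\le54\rho$. Therefore

$$\Lambda_K\le N_{K+1}-\ell_K\le\sigma+\epsilon\le1054\rho .$$

Now suppose that $\delta>1000$, and let $J=\lfloor\delta/1000\rfloor$. We construct $\mathcal B_0=\mathcal C,\mathcal B_1,\dots,\mathcal B_J$ by successive carvings. Each carving will have $t\le18$ in (6) and will raise MNCut by at most $874\rho$. After $j\le J$ such steps,

$$\operatorname{MNCut}(\mathcal B_j)-\ell_K\le\epsilon+874j\rho\le2\rho\delta.\tag{14}$$

Assume that $\mathcal B_j$ has been built for some $j<J$, and let $X_j$ be its projection. Each cluster $C_k$ of $\mathcal C$ survives as a cluster $C_k^{(j)}\subseteq C_k$ of $\mathcal B_j$. By the first part of (6),

$$\operatorname{tr}X_jX\ge\sum_k\frac{\operatorname{Vol}C_k^{(j)}}{\operatorname{Vol}C_k}\ge K-18j .$$

Consequently $\|X_j-X\|_F^2=2K+j-2\operatorname{tr}X_jX\le37j\le\delta/16$. The triangle inequality gives

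$$\delta_j:=\|(I-X_j)X'\|_F^2\ge\big(\sqrt\delta-\sqrt\delta/4\big)^2\ge\delta/2 .$$

By Lemma 5 and (14), $\operatorname{tr}RX_j\le2\rho\delta$. Also $\alpha'\le\rho\delta$. So Lemma 9, applied to $\mathcal B_j$ and $\mathcal C'$, gives

$$\mathbb E\,t\le8+\frac{4j}{\delta_j}\le9,\qquad\mathbb E\,h\le\frac{10\rho\delta}{\delta_j}+3\mu\le23\rho .$$

A nonnegative random variable exceeds twice its mean with probability strictly less than $1/2$. Hence some outcome has both $t\le18$ and $h\le46\rho$. By (6), this outcome raises MNCut by at most $19\cdot46\rho=874\rho$. We take it as $\mathcal B_{j+1}$, which completes the construction.

We have $1\le J\le\delta\le K-1$. Also $K+J\le n$, since $\mathcal B_J$ has $K+J$ nonempty clusters. Finally $J\ge\delta/2000$, so (14) gives

$$\Lambda_K\le\frac{N_{K+J}-\ell_K}{J}\le\frac{2\rho\delta}{J}\le4000\rho .\qquad∎$$
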